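# Polynomial Termination of Successive Overrelaxation with Preset Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxation (SOR) method for linear inequalities is studied when its starting point and all its parameters are fixed in advance, from the size of the problem alone. The systems considered have $n\ge3$ variables and include the constraints $x\ge0$, $e^Tx\le1$. For every $\delta>0$, a sequence of parameters in $(0,2+\delta]$ is constructed with which the cyclic method ends at an exact solution of every such system that has $m$ further inequalities, $L$-bit integer data and an interior point. Its length is polynomial in $m,n,L$ and $1/\delta$. With preset parameters in $[0,2]$, exponentially many steps are necessary. Polynomial bounds are also obtained for approximating a solution of a feasible positive semidefinite linear complementarity problem with integer data and, with three slack variables and random parameters, for convex feasibility problems with a known lower bound on the inradius. The parameters encode known polynomial algorithms and require high precision, so the results concern the power of the method and not its practical use.

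**Key Words.** Linear inequalities, successive overrelaxation methods, polynomial algorithms, complementarity problems, convex feasibility.

## 1. Introduction

The problem studied here is the system of linear inequalities

$$\text{Find } x \text{ in } R^n:\quad x\ge0,\quad e^Tx\le1,\quad A_i^Tx\le b_i,\quad i=1,\ldots,m, \tag{1}$$

where $e$ is the vector of ones and the $A_i$ are nonzero. Any system with integer data in nonnegative variables can be given this form by bounding the sum of the variables and changing the unit of length.

The relaxation method of Agmon, Motzkin and Schoenberg (Refs. 1-2) moves toward a violated constraint by $\mu$ times the distance to it. A step uses the nonzero entries of a single row and never changes the data. For this reason Shiau (Ref. 3) based his method for positive semidefinite linear complementarity problems (LCP) on it, under the name SOR. He remarks that $\mu$ may change from step to step within $(0,2)$. We ask how fast the method can be made by a choice of parameters alone. The choice must not depend on the data, since otherwise the work could be hidden in making it.

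With a constant parameter the method is not polynomial (Refs. 4-5). Its polynomial relatives (Refs. 6-8) rescale the space or the data in response to the iterates. Well-chosen parameters are known to lower the power of the condition number in the iteration count. This happens in SOR for certain linear equations (Ref. 9), in projections onto two subspaces (Ref. 10), and in gradient descent (Ref. 11). For gradient descent on smooth convex functions, the gain of Ref. 11 is now known to be the best that preset steps allow (Refs. 12-13). Bounds of this kind remain exponential in the length of the data.

We show that preset parameters give an exponential gain for (1), and that the classical bound $\mu\le2$ is exactly what prevents it.

(a) With preset parameters in $[0,2]$, in any preset order and from any preset starting point, some system (1) with $L$-bit integer data and an interior point needs at least $2^{L-8}$ steps (Theorem 2.1).

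(b) For $n\ge3$ and any $\delta>0$, one preset starting point and one polynomially long sequence in $(0,2+\delta]$ solve all these systems exactly, in cyclic order (Corollary 4.1).

(c) Apply SOR to the linear constraints of a feasible positive semidefinite LCP with integer data, written with slack variables and a bounding row. A preset sequence reaches a complementary solution to $p$ digits in polynomially many steps. No cutting plane or line-search is used (Corollary 4.2).

(d) The half-spaces may be replaced by arbitrary closed convex sets, if three variables occur in none of these sets and the solution set contains a ball of radius $2^{-L}$. A random preset sequence of polynomial length then succeeds with probability at least $1-2^{-L}$ (Theorem 4.2).

The proof uses the fact that parameters slightly above 2 create an unstable periodic orbit outside the simplex. The displacement from that orbit can store the data, undergo a computation, and be magnified into the answer. Several of the ideas are borrowed:

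- Steering by small perturbations of an unstable orbit comes from the control of chaos (Ref. 14).
- Computing on a Cantor code by piecewise linear maps comes from Refs. 15-16, and unpacking a vector from one number without spare coordinates is done in Ref. 17.
- Other optimization methods have been made to run programs, placed in the problem instance (Ref. 18) or in the network being trained (Ref. 19).

Here the program lies in the relaxation parameters, and the instance is arbitrary and unknown.

Some notation is needed. Norms are Euclidean, $e^k$ is the $k$-th unit vector, and $\Delta=\{x\mid x\ge0,\ e^Tx\le1\}$. Integer data are *$L$-bit* if their absolute values are at most $2^L$. *Polynomial* means polynomial in $m,n,L,1/\delta$, in any integer that specifies a number of digits, and in the binary length of the other rational data at hand.

## 2. Method and a Lower Bound

Let $C_1,\ldots,C_m$ be closed convex sets; in (1) they are the half-spaces $A_i^Tx\le b_i$. Let $C_{m+1},\ldots,C_{m+n+1}$ be the half-spaces defining $\Delta$. Write $P_i$ for the projection onto $C_i$, and put $g_i(x)=P_i(x)-x$.

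### 2.1 Iterative Scheme

A *schedule* consists of a point $x^0$ and parameters $\mu_0,\ldots,\mu_{N-1}$.

Step 1. Given $x^j$, let $i$ be the next index in the cyclic order $1,\ldots,m+n+1,1,\ldots$

Step 2. Compute
$$x^{j+1}=x^j+\mu_j\,g_i(x^j). \tag{2}$$

Step 3. Stop if $j+1=N$. Otherwise increase $j$ and return to Step 1.

For a half-space, $g_i(x)=-\max\{0,A_i^Tx-b_i\}A_i/\|A_i\|^2$. A satisfied constraint uses up its parameter and leaves the point alone. In particular, a solution is never moved.

**Lemma 2.1.** If $\delta\ge0$ and $0\le\mu\le2+\delta$, the map $I+\mu g_i$ has Lipschitz constant at most $1+\delta$.

**Proof.** The map equals $(1-\mu/2)I+(\mu/2)(2P_i-I)$, and $2P_i-I$ is nonexpansive. □

**Theorem 2.1.** Let $n\ge2$, $m=4$, $L\ge5$ and $0\le\delta\le1$. Fix a starting point and $N$ steps (2), in any order, with parameters in $[0,2+\delta]$. Suppose that $x^N$ solves every $L$-bit system (1) that has an interior point. Then
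$$N\ge2^{L-8}\ \text{ if }\delta=0,\qquad N\ge\delta^{-1}\ln(1+\delta\,2^{L-8})\ \text{ if }\delta>0 .$$

**Proof.** Let $H=2^{L-5}$. For $c=8$ and $c=16$, consider the four inequalities
$$|32Hx_2-8H|\le1,\qquad |32x_1+32Hx_2-8H-c|\le1 .$$
Both systems are $L$-bit, and both have interior points with $x_1=c/32$, $x_2=1/4$. A solution satisfies $|32x_1-c|\le2$, so the two solution sets are at least $1/8$ apart.

Corresponding half-spaces differ by a translation of length at most $1/(4H)$. Let $d_j$ be the distance between the $j$-th iterates for the two systems. By Lemma 2.1,
$$d_0=0,\qquad d_{j+1}\le(1+\delta)d_j+3/(4H).$$
Since $d_N\ge1/8$, we obtain $\sum_{j<N}(1+\delta)^j\ge H/6\ge2^{L-8}$. Both bounds follow. □

## 3. Computing By SOR

From now on $n\ge3$ and, without loss of generality, $1/\delta$ is a positive integer. Each $C_i$ is assumed to contain a point of norm at most $2^L$, as $L$-bit half-spaces do. Hence
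$$\|g_i(x)\|\le\|x\|+2^L. \tag{3}$$
Put
$$R=48/\delta,\quad x^0=-Re,\quad s=1+2/(nR),\quad \Pi=ee^T/n,\quad Q=I-2\Pi .$$
Note that $Q^2=I$, $Qe=-e$ and $s\le1+\delta/72$.

### 3.1 Words and Bounces

A *word* is a finite list of steps (2), in any order, with rational parameters in $(0,2+\delta]$. The cyclic order will be restored at the end of this section.

A word that uses only the constraints of $\Delta$ is *regular at* $x$ if no parameter equals 1 and, starting from $x$, each constraint is strictly violated when its turn comes. Near $x$ such a word is an invertible affine map, and each step contributes a factor $1-\mu$ to its determinant.

If $x$ is rational, the trajectory and the affine map can be computed in polynomial time. Suppose that the word has $r$ steps and that the least violation is $v$. By Lemma 2.1, the affine formula holds within distance $v/(n2^r)$ of $x$. A *loop* is a word that is regular at $x^0$ and returns $x^0$ to itself.

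To *flip* coordinate $k$ by a factor $\sigma\in(0,1+\delta]$ is to relax $x_k\ge0$ with $\mu=1+\sigma$. This replaces a negative $x_k$ by $-\sigma x_k$. To *reflect* is to relax $e^Tx\le1$ with $\mu=2$. A *bounce* flips every coordinate and then reflects. If $F$ is the diagonal matrix of its factors, it acts by
$$x\mapsto-QFx+(2/n)e,\qquad\text{provided } x<0,\ -e^TFx>1. \tag{4}$$
The *standard bounce* has $F=sI$. It is a loop with linear part $-sQ$.

**Lemma 3.1.** Let $x\le-(R/12)e$ and $\Omega\ge R/12$ be rational. A sequence of bounces that is regular at $x$ and takes $x$ to $-\Omega e$ can be computed in polynomial time.

**Proof.** Let $u=\min_k|x_k|$ and $v=\min\{\Omega,(1+\delta/2)u\}$. Use the factors $(v+2/n)/|x_k|$. They are at most $1+\delta$, because $\delta u/2\ge2$. By (4), the bounce ends at $-ve$. Repeat until $v=\Omega$, which takes $O(\delta^{-1}\log\Omega)$ bounces. □

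### 3.2 Realizable Maps

A vector $z$ will be represented by the point $x^0+\varepsilon z$. The scale $\varepsilon$ is small and known, and it may change in the course of the computation.

Let $\phi:R^n\to R^n$ be described by rational data; it may also involve the unknown sets $C_i$. Call $\phi$ *realizable* if, for every integer $K\ge1$, one can compute positive rationals $\lambda,\varepsilon_0$, and then for every rational $\varepsilon\in(0,\varepsilon_0]$ a word $W$, such that
$$W(x^0+\varepsilon z)=x^0+\lambda\varepsilon z',\qquad\|z'-\phi(z)\|\le2^{-K},\qquad\text{whenever }\|z\|\le2^K. \tag{5}$$
These computations must take polynomial time and must not use $C_1,\ldots,C_m$. For example, a loop realizes every positive rational multiple of its linear part, with no error.

**Lemma 3.2.** Let $\phi_1,\ldots,\phi_r$ be realizable within a common polynomial bound. Let an integer $\Lambda\ge2$ bound their Lipschitz constants and the norms $\|\phi_j(0)\|$. Then $\phi_r\circ\cdots\circ\phi_1$ is realizable, in time that is also polynomial in $r$ and $\log\Lambda$.

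**Proof.** Apply (5) to each $\phi_j$ with $K'=K+r\lceil\log_2 3\Lambda\rceil$, and let $\lambda_j$ be its scale factor. Use the $j$-th word at scale $\varepsilon\lambda_1\cdots\lambda_{j-1}$, choosing $\varepsilon_0$ so small that all these scales are allowed.

After $j$ words, the represented vector has norm at most $(3\Lambda)^j2^K\le2^{K'}$. So (5) applies at each stage. The final error is at most $(1+\Lambda+\cdots+\Lambda^{r-1})2^{-K'}\le2^{-K}$. □

The uses of this lemma below are nested only to a fixed depth, so all bounds remain polynomial.

**Lemma 3.3.** Every rational affine map is realizable. So are the maps that replace one coordinate $z_k$ by $\max\{z_k,0\}$ or by $|z_k|$.

**Proof.** (i) *Translations.* Perform two standard bounces, but change the factors of the first to $s(1-\varepsilon c_k/R)$. For small $\varepsilon$ the result is $x^0+s^2\varepsilon z'$, where
$$z_k'=z_k+c_k-\varepsilon c_kz_k/R .$$
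This realizes $z\mapsto z+c$.

(ii) *Dilations along $e$.* Put $S_a=(I-\Pi)+a\Pi$. For $|a-1|\le\delta/4$, flip all coordinates by
$$s_a=a^{-1}\bigl(1+(1+a)/(nR)\bigr)\le1+\delta ,$$
and relax $e^Tx\le1$ with $\mu=1+a$. This is a loop with linear part $-s_aS_{-a}$. Followed by a standard bounce, it has linear part $ss_aS_a$.

We have $S_aS_{a'}=S_{aa'}$. Hence, for any rational $a>0$, a concatenation of $O(1+|\log a|/\delta)$ such loops has a positive multiple of $S_a$ as its linear part.

(iii) *Shears.* Let $d$ be rational with $e^Td=0$, let $D=\mathrm{diag}(d)$, and let $0<\eta\le1$ be rational with $\eta\|d\|\le\delta/4$. The bounce with $F=s(I+\eta D)$ takes $x^0$ to $-R(e-s\eta d)$. The bounce with $F=s(I-s\eta D)^{-1}$ takes this point back to $x^0$. The resulting loop has linear part $s^2T$, where
$$T=Q(I-s\eta D)^{-1}Q(I+\eta D)=I+\eta E+O(\eta^2\|d\|^2),\qquad E=D+sQDQ .$$
The matrix $E$ is symmetric, and $Ee=(1-s)d$ because $Qe=-e$ and $Qd=d$. Conjugation by $S_\eta$ divides the block $(I-\Pi)T\Pi$ by $\eta$, multiplies the block $\Pi T(I-\Pi)$ by $\eta$, and preserves the two diagonal blocks. Therefore
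$$S_\eta TS_{1/\eta}=I+\tfrac{1-s}{n}\,de^T+O\bigl(\eta(1+\|d\|)^2\bigr),$$
and in the same way
$$S_{1/\eta}TS_\eta=I+\tfrac{1-s}{n}\,ed^T+O\bigl(\eta(1+\|d\|)^2\bigr).$$
By (ii), both left sides are positive multiples of linear parts of loops, whose length grows only as $\log(1/\eta)$. Choose $\eta$ so that the errors are below $2^{-2K}$. Since $s\ne1$, it follows that $I+de^T$ and $I+ed^T$ are realizable for every rational $d$ orthogonal to $e$.

Take a rational basis consisting of $e$ and $n-1$ vectors orthogonal to $e$. In this basis the maps just found include all elementary shears in the first row or column, and their commutators give the remaining elementary shears. Also $S_a=\mathrm{diag}(a,1,\ldots,1)$. By Gaussian elimination and Lemma 3.2, every rational matrix with positive determinant is realizable.

(iv) *A loop through the hyperplane $x_1=0$.* Let $\omega=(nR-2)/(2n-2)$, so that $R/2\le\omega\le3R/4$. Flip $x^0$ to $(R,R-\omega,\ldots,R-\omega)$ and reflect. The reflection subtracts $Re$ and gives
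$$y=(0,-\omega,\ldots,-\omega).$$
From $y$, flip coordinates $2,\ldots,n$ by the factor 1 and reflect. This reflection subtracts $(R-4/n)e$, so all coordinates become at most $-R/4+4/3\le-R/12$. Return to $x^0$ by Lemma 3.1. Let $U$ and $V$ be the linear parts of the regular words from $x^0$ to $y$ and from $y$ to $x^0$.

All parameters of this loop exceed 1, and its number of steps is $n$ plus a multiple of $n+1$. Thus $\det VU<0$ if $n$ is odd. If $n$ is even, the standard bounce has negative determinant. In either case, every invertible rational matrix is now realizable.

(v) *Nonlinear and singular maps.* At $y$, insert a step on $x_1\ge0$ with parameter $\mu$. The word realizes $z\mapsto VN_\mu(Uz)$, where $N_\mu$ multiplies a negative first coordinate by $1-\mu$. Composing with $U^{-1}$ and $V^{-1}$ realizes $N_\mu$. The values $\mu=1,2$ give $\max\{z_1,0\}$ and $|z_1|$, and permutations give the other coordinates.

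Finally, $\max\{-\max\{z_k,0\},0\}=0$, so a coordinate can be cleared. Every matrix is a product of invertible matrices and such clearings. □

We next give access to the unknown sets. Call the last three variables *slack* if $n\ge4$ and $C_1,\ldots,C_m$ are invariant under translations in these three coordinates.

**Lemma 3.4.** Let $1\le i\le m$.

(a) For a rational matrix $B$, a rational $\Omega\ge R$ and $y\in\{-\Omega,\Omega\}^n$, the map $z\mapsto z+Bg_i(y)$ is realizable.

(b) If the last three variables are slack, the map $z\mapsto P_i(z)$ is realizable.

**Proof.** (a) Go from $x^0$ to $-\Omega e$ by Lemma 3.1, and reach $y$ by flips with factor 1. From $y$, flip the remaining coordinates by the factor 1, reflect, and return to $x^0$ by Lemma 3.1. Let $U$ and $V$ be the linear parts of the two halves.

At $y$, insert a step on $C_i$ with $\mu=\varepsilon$. Since $g_i$ is nonexpansive, this step takes $y+\varepsilon Uz$ to within $\varepsilon^2\|Uz\|$ of $y+\varepsilon(Uz+g_i(y))$. By (3), the second half acts affinely on this point when $\varepsilon$ is small. So $z\mapsto V(Uz+g_i(y))$ is realizable.

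Lemma 3.3 now gives the assertion for invertible $B$. Every matrix is a sum of two invertible ones.

(b) Write $(\alpha;\gamma)$ for the vector whose first $n-3$ coordinates equal $\alpha$ and whose last three equal $\gamma$. We first design two words for the homogeneous constraints $x\ge0$, $e^Tx\le0$. For these, a step on the last constraint subtracts $te$ when $\mu=nt/e^Tx$.

The word $W_1$ flips $-e$ to $(1;\frac12)$ and subtracts $e$, using $\mu=n/(n-\frac32)$. It ends at $(0;-\frac12)$.

Let $c=1/(4n+1)$. The word $W_2$ flips $(0;-\frac12)$ to $(0;\frac12)$ and subtracts $ce$, using $\mu=2nc/3$. Then, for $j=n,\ldots,1$, it flips $(-c;(2j-\frac12)c)$ to $(c;(2j-\frac12)c)$ and subtracts $2ce$, using $\mu=2n/(n+6j-\frac92)$. It ends at $y=(-c;-c/2)<0$. All these parameters lie in $(0,2]$ and differ from 1, so both words are regular.

Now return to the true constraints and start from $x^0+\varepsilon z$, where $\varepsilon\le1$ and $\varepsilon\|z\|\le1$. Perform an even number $J$ of bounces with scalar factors whose product is $1/\varepsilon$. Take all but the last two factors equal to $1+\delta$, and the last two in $[1,1+\delta]$. Let $\pi_j$ be the product of the first $j$ factors. By (4), the point after $j$ bounces is
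$$-\pi_j\Bigl(R-\frac2n\sum_{l\le j}\pi_l^{-1}\Bigr)e+\varepsilon\pi_j(-Q)^jz .$$
The sum is at most $3/\delta$, so all coordinates stay below $-1$ and (4) does apply. For $j=J$ the sum is $1/\delta+O(\varepsilon/\delta)$. We therefore arrive at $-\Omega e+z$, where
$$\varepsilon\Omega=R'+O(\varepsilon/\delta),\qquad R'=R-2/(n\delta). \tag{6}$$

Apply $W_1$, a step on $C_i$ with $\mu=1$, and $W_2$. The violations in the homogeneous design are multiplied by $\Omega$, while the deviations from that design are bounded independently of $\varepsilon$. So for small $\varepsilon$ each step of $W_1$ and $W_2$ acts affinely, and the right side of $e^Tx\le1$ only contributes a known translation.

Thus $W_1$ ends at $\Omega(0;-\frac12)+\psi_1(z)$. The projection commutes with translation by $\Omega(0;-\frac12)$, so $W_2$ ends at $\Omega y+w$ with $w=\psi_2(P_i(\psi_1(z)))$. Here $\psi_1,\psi_2$ are known invertible rational affine maps that do not depend on $\varepsilon$.

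Let $Y=\mathrm{diag}(1/|y_k|)$. One more bounce, with $F=(sR/\Omega)Y$, gives $x^0-(sR/\Omega)QYw$. By (6), we have realized $z\mapsto-(sR/R')QY\psi_2(P_i(\psi_1(z)))$. Lemma 3.3 removes the affine maps. □

### 3.3 Programs

A *program* is a finite list of the maps in Lemmas 3.3 and 3.4, the maps $P_i$ being allowed only when the last three variables are slack. Its *output* is the result of applying the list to $z=0$ in exact arithmetic.

**Theorem 3.1.** Given a program and an integer $p\ge1$, one can compute in polynomial time a cyclic schedule, starting at $-Re$ and with parameters in $(0,2+\delta]$, that has the following property. For all sets $C_i$ as above for which the output $t$ of the program lies in $\Delta$, the final iterate satisfies $\|x^N-t\|\le2^{-p}$.

**Proof.** We first construct a word that magnifies a small displacement into the answer. Consider the convex set
$$G=\{-u-he\mid\ \|u\|\le2,\ h\ge R\},$$
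which contains $x^0$. A standard bounce takes $-u-he$ to $sQu-(sh-2/n)e$, whose coordinates are below $-1$. Hence two standard bounces act on all of $G$ as $x\mapsto x^0+s^2(x-x^0)$. By convexity, $2J$ standard bounces take $x^0+s^{-2J}(x-x^0)$ to $x$, for every $x\in G$ and every $J$.

Let $\sigma=2^{-p-3}$ and $a=\sigma/(nR)$, and define
$$h(u)=\frac{(1+a)(1-e^Tu)}{na},\qquad\psi(u)=-u-h(u)e-x^0 .$$
The linear part of $\psi$ is symmetric with eigenvalues $-1$ and $1/a$, so $\psi^{-1}$ is nonexpansive.

Suppose that $\|u\|\le2$ and $e^Tu\le1-\sigma$. Then $h(u)\ge R$, so $x^0+\psi(u)\in G$. Flips with factor 1 take this point to $u+h(u)e$. A step on $e^Tx\le1$ with $\mu=1+a$ then subtracts exactly $h(u)e$. So we have a word $W_J$, independent of $u$, with
$$W_J\bigl(x^0+s^{-2J}\psi(u)\bigr)=u\qquad\text{if }\|u\|\le2,\ e^Tu\le1-\sigma. \tag{7}$$

Append the map $t\mapsto\psi((1-2\sigma)t)$ to the program. By Lemma 3.2 the whole list is realizable. Choose $K$ with $2^{-K}\le\sigma/n$, and obtain $\lambda,\varepsilon_0$. Let $J\ge0$ be the least integer with $\varepsilon:=s^{-2J}/\lambda\le\varepsilon_0$. It is polynomial, because $s-1=\delta/(24n)$.

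The word in (5) takes $x^0$ to $x^0+s^{-2J}\psi(u)$ for some $u$ within $\sigma/n$ of $(1-2\sigma)t$. This $u$ satisfies the conditions in (7). After $W_J$ we are at $u$, and $\|u-t\|\le3\sigma$.

It remains to restore the cyclic order. Give each step of the combined word a cycle of its own, and give every other step of that cycle the parameter $\nu$. Let $N$ be the total number of steps. For $\nu=0$, (3) shows that every iterate satisfies $\|x^j\|+2^L\le4^N(\|x^0\|+2^L)$. By Lemma 2.1, a value $0<\nu\le1$ changes the final point by at most $\nu8^N(\|x^0\|+2^L)$. Choose $\nu$ so that this is at most $\sigma$. □

## 4. Computational Details and Termination Theorems

We now show that programs can evaluate Boolean circuits. Call the last three coordinates of $z$ the registers $u,v,w$.

**4.1 Storage.** Bits $\beta_1,\ldots,\beta_k$ and a *tail* $\tau\in[0,1]$ are stored as
$$u=\sum_{j=1}^k2\beta_j3^{-j}+3^{-k}\tau .$$
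The tail is zero except in 4.4. The function $Z(\xi)=1-\bigl|\,|\xi-2|-1\bigr|$ equals $\xi$ on $[0,1]$ and $\xi-2$ on $[2,3]$. Hence $u'=Z(3u)$ is the code with its first bit removed, and it is computed without any other register.

The removed bit is $\beta_1=(3u-u')/2$. So any rational multiple of it can be added to any other coordinate, by one affine map before the removal and one after. Removing all the bits in turn, we can write arbitrary rational affine functions of them in the other coordinates. One of these may be a copy of the code in $v$, which is afterward moved back to $u$.

**4.2 Gates.** By 4.1, write $\beta_i+\beta_j$ in $w$. Replace $w$ by $1-\max\{w-1,0\}$, which is the NAND of the two bits. Append this bit by adding $2\cdot3^{-k-1}w$ to $u$, and clear $w$.

A polynomial-time algorithm, on inputs of a given length, can be converted in polynomial time into a circuit of NAND gates (Ref. 20). It can therefore be run on the stored bits by a program of polynomial size.

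**4.3 Input.** Suppose that $v$ holds a number $\alpha\in[0,1)$, and fix a rational $\kappa>0$. Set
$$w=\min\{1,\max\{0,\ 1+(v-\tfrac12)/\kappa\}\},$$
replace $v$ by $2v-w$, append $w$ to the code, and clear $w$. Do this $k$ times, and then clear $v$. A digit can first go wrong only when $\frac12-\kappa<v<\frac12$. So the first $k$ binary digits of $\alpha$ are appended correctly unless
$$\gamma-\kappa<\alpha<\gamma\quad\text{for some multiple }\gamma\text{ of }2^{-k}. \tag{8}$$

**4.4 Output.** Suppose that the stored bits include the binary digits of a dyadic point $t\in\Delta$. By 4.1, form a new code whose tail is the component of $t$ that belongs in $u$, and whose bits are the digits of the other components. Move it to $u$ and clear all other coordinates. Now remove its bits, adding each to its own coordinate with its own weight. The tail remains in $u$, and $z=t$.

**Theorem 4.1.** Let $\mathcal F$ be a polynomial-time algorithm that assigns a rational point of $\Delta$ to each integer system (1) whose inequalities are written in lowest terms. Given $m$, $n\ge3$, $L$, $p$ and $\delta$, one can compute in polynomial time a cyclic schedule with parameters in $(0,2+\delta]$ that has the following property. For every $L$-bit system (1), the final iterate is within $2^{-p}$ of the point that $\mathcal F$ assigns to the reduced form of the system.

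**Proof.** Let $\Omega=R+2^L$, and consider the points $\pm\Omega e$ and $\pm\Omega(e-2e^l)$, $l=1,\ldots,n$. Since $A_i\ne0$, one of the integers $A_i^Te$, $A_i^T(e-2e^l)$ is nonzero. So one of these points $y$ has $A_i^Ty\ge\Omega>b_i$. The vector $g=g_i(y)$ is then nonzero, and it determines the half-space:
$$C_i=\{x\mid g^T(x-y-g)\ge0\}.$$

Let $\Gamma=n\Omega+2^L$. For every $i$, every such point $y$ and every component $\xi$ of $g_i(y)$, use Lemma 3.4(a) to load $\alpha=(\xi+\Gamma)/(2\Gamma)$ into $v$. This number lies in $[0,1)$ and has denominator at most $H=2\Gamma n4^L$.

Read $k$ of its digits by 4.3, where $2^k>2H^2$ and $\kappa=2^{-k}/H$. The bound on the denominator excludes (8). The digits determine $\alpha$, which can be recovered in polynomial time by continued fractions (Ref. 21).

By 4.2, the program can now recover the inequalities in lowest terms and run $\mathcal F$. Round the result downward to a dyadic point of $\Delta$ within $2^{-p-1}$ of it, and write that point by 4.4. This program does not depend on $A$ or $b$. Apply Theorem 3.1 with $p+1$. □

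**Corollary 4.1. Termination Theorem.** Given $m$, $n\ge3$, $L$, $p$ and $\delta$, one can compute in polynomial time a cyclic schedule with parameters in $(0,2+\delta]$ such that, for every $L$-bit system (1):

(a) if the solution set has an interior point, then $x^N$ is an exact solution;

(b) if the solution set is nonempty, then $x^N$ is within $2^{-p}$ of it.

All iterates have polynomial binary length.

**Proof.** Let $\mathcal F$ maximize $\tau\ge0$ subject to
$$x\ge\tau e,\qquad e^Tx+\tau\le1,\qquad A_i^Tx+\tau\le b_i,\quad i=1,\ldots,m,$$
and return $x$, or return 0 if these constraints are inconsistent. This takes polynomial time (Ref. 21), and (b) follows from Theorem 4.1.

If there is an interior point, the optimal $\tau$ is a positive rational of polynomial length. The ball of radius $\tau/(n2^L)$ about the returned point then consists of solutions. Increasing $p$ by a polynomial in $m,n,L$ gives (a).

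Each iterate is obtained from $x^0$ by polynomially many rational affine maps of polynomial length. This proves the last assertion. □

**Corollary 4.2.** Let $n\ge2$ and $\beta=2n\cdot n!\,2^{nL}$, and consider the system
$$x\ge0,\quad w\ge0,\quad e^Tx+e^Tw\le\beta,\quad w-Mx\le q,\quad Mx-w\le-q. \tag{9}$$
From $n,L,p,\delta$ one can compute in polynomial time a cyclic schedule with parameters in $(0,2+\delta]$ that has the following property. Let $M$ and $q$ be $L$-bit integer data, let $M$ be positive semidefinite but not necessarily symmetric, and let $x\ge0$, $Mx+q\ge0$ be consistent. Then the final iterate for (9) is within $2^{-p}$ of a pair $(\bar x,\bar w)\ge0$ with $\bar w=M\bar x+q$ and $\bar x^T\bar w=0$.

**Proof.** The steps (2) commute with a change of the unit of length. So we may divide the variables by $\beta$, which gives an integer system (1) of polynomial length. The coefficient of $w_i$ in row $i$ is known, and hence the half-spaces determine $M$ and $q$.

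The convex quadratic function $x^T(Mx+q)$ attains the minimum zero on the feasible set (Ref. 22). A minimizer can be found in polynomial time (Ref. 23). Its zero components in $x$ and $w$ define a face of $\{(x,w)\ge0\mid w-Mx=q\}$ that consists of complementary solutions.

Let $\mathcal F$ return a vertex of this face divided by $\beta$, and return 0 on inputs of any other kind. By Cramer's rule the returned point lies in the simplex. Apply Theorem 4.1 with $p+\lceil\log_2\beta\rceil$. □

**Theorem 4.2.** Given $m$, $n\ge4$, $L$ and $\delta$, one can draw in polynomial time a random cyclic schedule with parameters in $(0,2+\delta]$ that has the following property. Fix any closed convex sets $C_1,\ldots,C_m$ such that the last three variables are slack and $C=\Delta\cap C_1\cap\cdots\cap C_m$ contains a ball of radius $2^{-L}$. Then $x^N\in C$ with probability at least $1-2^{-L}$.

**Proof.** We use the central-cut ellipsoid method (Ref. 21, Theorem 3.2.1). Started from the unit ball, it produces dyadic centers of polynomial length and asks for a cut through each. It retains every point of the ball that satisfies all the cuts, and it brings the volume below any given positive rational in polynomial time.

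Let $\rho=2^{-L}$, $\tau=\rho/4$ and $\eta=\tau/(2n)$. Let $B$ be the ball of radius $\rho/2$ concentric with the given one. At a center $\xi$, examine the $2n$ points $y=\xi\pm\tau e^l$. If one of them violates a constraint of $\Delta$, let $\nu$ be the unit outer normal of that constraint. Otherwise, compute approximations to all $P_i(y)$, accurate enough to certify one of two cases.

*Case 1: every $y$ is within $\eta$ of every $C_i$.* For each unit vector $d$,
$$\sup_{x\in C_i}d^Tx\ge d^T\xi+\tau/\sqrt n-\eta\ge d^T\xi+\eta ,$$
and the same holds for $\Delta$. So $C$ contains the ball of radius $\eta$ about $\xi$, and we stop.

*Case 2: some $y$ is at distance at least $\eta/2$ from some $C_i$.* Let $\nu$ be the unit vector in the direction $y-P_i(y)$.

Whenever $\nu$ has been defined, $\nu^T(x-y)\le0$ on $C$, and therefore $\nu^T(x-\xi)\le-\rho/4$ on $B$. For a constraint of $\Delta$, the direction of $\nu$ is known exactly. In Case 2 we have $\|x-\xi\|\le2$ on $B$, so an approximation to $\nu$ within $\rho/8$ gives a cut that retains $B$. Hence the method stops in polynomial time, and it needs only $O(L+\log n)$ digits of each projection.

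Adding dummy queries at $y=0$, we may assume that it consults the sets in a fixed order and a fixed number of times. Run it as a program by 4.2. For a query, write the first $n-3$ components of $y$ in their coordinates by 4.1, and apply $P_i$. Since the last three variables are slack, this leaves the registers unchanged and produces the first $n-3$ components of $P_i(y)$. The other three components are those of $y$.

Each component $\zeta$ of $P_i(y)$ satisfies $|\zeta|\le3$, because $y\in\Delta$ and $C_i$ meets $\Delta$. Read it by applying 4.3 to
$$\alpha=(\zeta+4)/16+\theta\kappa,\qquad\kappa=2^{-k-r}.$$
Here $k=O(L+\log n)$ is the number of digits read, and $\theta$ is drawn uniformly from $\{0,\ldots,2^r-1\}$. A fresh $\theta$ is used for each reading, and all of them are drawn before the run.

The number $\zeta$ depends only on the sets and on the earlier draws. At most one value of $\theta$ satisfies (8). If there are $J$ readings in all, take $r=L+\lceil\log_2J\rceil$. With probability at least $1-2^{-L}$ all readings are correct, and the program writes the final center $\xi$ by 4.4. Apply Theorem 3.1 with $2^{-p}\le\eta$. □

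## 5. Additional Observations and Summary

Theorem 2.1 and Corollary 4.1 locate a threshold for systems of the form (1). Preset parameters in $[0,2]$ need exponentially many steps, while polynomially many suffice in $(0,2+\delta]$ for any $\delta>0$. The growth of the number of steps with $1/\delta$ cannot be avoided. In particular, exponential lower bounds for relaxation on these systems cannot be extended to all preset parameters in any interval that reaches beyond 2.

The method is the ordinary one. It keeps a single iterate, uses one constraint at a time and leaves the data intact, and one schedule serves all problems of a given size. Its numbers, however, have polynomially many digits, and its schedule is compiled from another polynomial algorithm. We do not obtain a faster algorithm for linear programming or the LCP, and we report no numerical results.

The construction also depends on its particular starting point and on the presence of the constraints of the simplex. We do not know whether a polynomial preset schedule exists when no constraint is known in advance, or whether one exists with a short explicit formula.
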